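# Minimax Rates and the Limits of Kernel Estimation for Programs with Distributionally Robust Chance Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Xu and Zhang proved that a chance constraint with Kullback–Leibler ambiguity is approximated consistently when the unknown density is replaced by a kernel estimator. We determine how far this result can be improved. The constraint function is any continuous function that is convex in the random vector, and the density is $s$-Hölder and supported in the unit ball of $\mathbb R^k$, $k\ge4$. In the worst case over such problems, the best error obtainable from $N$ samples has order $N^{-\gamma}$, where
$$\gamma=\min\Big\{\frac{2(s+1)}{4s+k+1},\ \frac{s+2}{2s+k}\Big\},$$
up to a logarithmic factor when $s(k-5)=2$. This holds for estimation under the pseudo metric and, at any fixed risk level below $1/2$, for the decision itself. We also find the best exponent under the pseudo metric for estimators that are linear in the empirical measure. It equals $\gamma$ for $k=4,5$ and is strictly smaller for every $k\ge6$. For $k\ge5$, a nonnegative kernel with deterministic bandwidth cannot beat $N^{-2/k}$, however large $s$ is.

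**Key words.** Distributionally robust chance constraint, pseudo metric, minimax lower bound, kernel density estimator, convex sets

## 1 Introduction

Consider the program
$$\begin{array}{ll}\min\limits_x & f(x)\\ \text{s.t.}& x\in X,\\ & \inf\limits_{P'\in\mathcal P(P)}P'(g(x,\xi)\le0)\ge1-\beta,\end{array}\tag{1.1}$$
where $X\subset\mathbb R^n$ is compact, $f$ and $g$ are continuous, and $\xi$ takes values in $\Xi\subset\mathbb R^k$. The ambiguity set $\mathcal P(P)=\{P':\mathbb D_{KL}(P'\|P)\le d\}$ has a fixed radius $d\ge0$. Its centre $P$ is known only through an independent sample $\xi_1,\dots,\xi_N$.

Guo, Xu and Zhang [8] analyse the stability of such programs through the pseudo metric
$$\mathscr D(P,P')=\sup_{x\in X}|P(H(x))-P'(H(x))|,\qquad H(x)=\{\xi\in\Xi:g(x,\xi)\le0\}.$$
In [8, Section 5.4] they replace $P$ by a kernel density estimator (KDE) with a nonnegative kernel and a bandwidth satisfying
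$$h_N\to0,\qquad Nh_N^k\to\infty,\tag{1.2}$$
and prove convergence under $\mathscr D$. They give no rate. We ask what the best rate is, whether a KDE attains it, and whether (1.2) is the right condition. We assume that $g(x,\cdot)$ is convex, as in [8, Proposition 3.1]. Convex sets $H(x)$ are also the setting of the consistency results in [3].

The relevant quantity is then the largest error over convex sets. For $k\le3$ the empirical measure makes this error of order $N^{-1/2}$, up to a logarithm [6, 12]. For $k\ge4$ its error has order $N^{-2/(k+1)}$. The lower bound goes back to Schmidt [15], and the sharp upper bound is due to Kur, Dagan and Rakhlin [12] and Han [9]. These results make no use of smoothness of the density.

For an $s$-Hölder density, the total variation argument of [8] leads to the classical exponent $s/(2s+k)$ [4]. Treating indicators of convex sets as functions of bounded variation, as in the theory of Besov integral probability metrics [13, 17], leads to $(s+1)/(2s+k)$, up to logarithms. Uniform central limit theorems for KDEs [7] concern classes for which the rate $N^{-1/2}$ is possible. We know of no earlier determination of the minimax rate over convex sets for smooth densities when $k\ge4$.

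Put
$$\gamma:=\min\Big\{\frac{2(s+1)}{4s+k+1},\frac{s+2}{2s+k}\Big\},\qquad \gamma_{\rm lin}(s):=\frac{2(s+1)}{4s+k+1+(k-5)_+(s\wedge1)}.\tag{1.3}$$
The first term in $\gamma$ is the smaller one exactly when $s(k-5)<2$. For $k\ge4$ and $s$-Hölder densities supported in the unit ball, our contributions are as follows.

- **A lower bound for all decision rules.** For $\beta<1/2$, no rule solves (1.1) with a worst-case error in the risk level smaller than order $N^{-\gamma}$. The same bound holds for estimation under $\mathscr D$. The hard problems have at most $N$ linear constraints (Theorem 3.1).

- **An estimator that attains the bound.** We smooth the successive increments of a convex set with different bandwidths. The resulting error is $O(N^{-\gamma})$, with an extra factor $\log N$ when $s(k-5)=2$ (Theorem 4.1). The exponent $\gamma$ is strictly larger than $2/(k+1)$ and $(s+1)/(2s+k)$.

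- **The limits of kernel estimation.** The best exponent for any estimator linear in the empirical measure is $\gamma_{\rm lin}(s)$, and a KDE attains it (Theorem 5.1). It is smaller than $\gamma$ exactly when $k\ge6$. For $k\ge5$ and $s<1$, condition (1.2) excludes every bandwidth that attains it (Corollary 5.1).

For example, let $k=10$ and $s=2$. Accuracy $\epsilon$ needs about $\epsilon^{-5.5}$ samples with the empirical measure, $\epsilon^{-5}$ with the best nonnegative kernel and $\epsilon^{-4}$ with the best linear estimator. The optimum is $\epsilon^{-3.5}$. Linear estimators are known to be suboptimal over spatially inhomogeneous Besov balls [5, 17]. Here the densities form a Hölder ball, and the failure is caused by the loss function.

These are worst-case results over $g$ in a fixed dimension. A fixed number of affine constraints gives a Vapnik–Chervonenkis class and hence the rate $N^{-1/2}$. Our estimator uses the smoothness parameters, and we make no claim about its computational cost.

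We write $\mathbf B$ for the closed unit ball, $\mathbb H$ for the Hausdorff distance, $\mathbb I_K$ for an indicator function, and $\mu(\varphi)=\int\varphi\,d\mu$. The empirical measure is $P^N$. The positive constants $c,C$ depend only on $k,s,L,\beta,d$ and on fixed auxiliary functions such as the kernel. All bounds are asserted for sufficiently large $N$.

## 2 Preliminaries

### 2.1 Convex sets and the pseudo metric

Throughout, $k\ge4$, $\Xi=\mathbf B$, and each component of $g(x,\cdot)$ is convex. Let $\mathcal K$ be the family of nonempty compact convex subsets of $\Xi$. For a finite signed measure $\mu$ put
$$\|\mu\|_{\mathcal K}:=\sup_{K\in\mathcal K}|\mu(K)|.$$
The supremum may be restricted to the countable family $\mathcal K_0$ of nonempty intersections of $\Xi$ with rational polyhedra, since each $K$ is a decreasing limit of such sets.

For every problem, $\mathscr D(P,P')\le\|P-P'\|_{\mathcal K}$, and there is a single problem for which equality always holds. Indeed, support functions identify $\mathcal K$ with a compact convex subset of a Banach space. Map the Cantor set continuously onto it and interpolate linearly on the gaps. This gives a continuous surjection $x\mapsto K(x)$ from $X=[0,1]$ onto $\mathcal K$. Now take $g(x,\xi)=\operatorname{dist}(\xi,K(x))$.

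Let $S(K,\delta):=\{\xi:\operatorname{dist}(\xi,\operatorname{bd}K)\le\delta\}$.

**Lemma 2.1 (Shells and nets)** *Let $K,K'\in\mathcal K$ and $0<\delta\le3$.*

*(i) If $\mathbb H(K,K')\le\delta$, then $K\triangle K'\subset S(K,\delta)$.*

*(ii) $\operatorname{vol}S(K,\delta)\le C\delta$, and $\operatorname{vol}(S(K,\delta)\cap(z+a\mathbf B))\le Ca^{k-1}(a\wedge\delta)$ for all $z$ and $a>0$.*

*(iii) $\mathcal K$ has a $\delta$-net under $\mathbb H$ with at most $\exp(C\delta^{-(k-1)/2})$ elements.*

**Proof.** Part (i). A point of $K'\setminus K$ is within $\delta$ of $K$, and hence of $\operatorname{bd}K$. If $\xi\in K\setminus K'$, choose a unit vector $u$ with $\langle u,\xi\rangle>\max_{K'}\langle u,\cdot\rangle$. Then $\xi+\delta u\notin K$.

Part (ii). By Steiner's formula and the monotonicity of surface area, the $\delta$-shell of a convex subset of a ball of radius $r\ge\delta/3$ has volume at most $C\delta r^{k-1}$. Apply this to $K$ and, when $\delta\le a$, to $K\cap(z+2a\mathbf B)$. The case $\delta>a$ is trivial.

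Part (iii) is Bronshtein's theorem [2]. ■

### 2.2 Two inequalities for sample averages

**Lemma 2.2** *Let $\mathcal Y$ be a finite family of measurable maps from $\Xi$ into separable Banach spaces, with $\|Y\|\le b$ and $P(\|Y\|^2)\le\sigma^2$. Put $W_Y=\|P^N(Y)-P(Y)\|$ and $\lambda=\log(2|\mathcal Y|)$. Then*
$$\mathbb E\max_YW_Y\le\max_Y\mathbb EW_Y+C\big(\sigma\sqrt{\lambda/N}+b\lambda/N\big).$$

**Proof.** We use Yurinskii's argument [19]. The $i$th Doob martingale difference of $W_Y$ has modulus at most $(\|Y(\xi_i)\|+P(\|Y\|))/N$. It is therefore bounded by $2b/N$ and has conditional variance at most $4\sigma^2/N^2$. Apply Bernstein's inequality for martingales and a union bound. ■

**Lemma 2.3** *For bounded measurable real functions $U$ and $\varphi$,*
$$P(|U\varphi|)\le C\big(\|\varphi\|_\infty^2+NP(\varphi^2)\big)^{1/2}\,\mathbb E|P^N(U)|.$$

**Proof.** Write $U_i=U(\xi_i)$ and $\varphi_i=\varphi(\xi_i)$, and assume $\varphi\ne0$. Apply the Marcinkiewicz–Zygmund inequality to $U_i-P(U)$, and use $N|P(U)|\le\mathbb E|\sum_iU_i|$. This gives
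$$\mathbb E\Big(\sum_iU_i^2\Big)^{1/2}\le CN\,\mathbb E|P^N(U)|.$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_iU_i^2\Big)^{1/2}\ge\sum_i\frac{|U_i\varphi_i|}{(\|\varphi\|_\infty^2+\sum_{j\ne i}\varphi_j^2)^{1/2}}.$$
Each numerator is independent of its denominator. Take expectations and use Jensen's inequality. ■

### 2.3 Problem setup

Fix $s>0$ and put $\ell=\lceil s\rceil-1$. Let $\|p\|_s$ be the largest supremum norm of the derivatives of $p$ of order at most $\ell$, plus the largest $(s-\ell)$-Hölder seminorm of those of order $\ell$. Let $\mathcal S$ be the set of distributions whose density $p$ on $\mathbb R^k$ vanishes outside $\Xi$ and satisfies $\|p\|_s\le L$.

Fix a radial $C^\infty$ density $p_*$ that is positive exactly on $\operatorname{int}\mathbf B$ and constant on $\frac12\mathbf B$. Denote its distribution by $P_*$. We assume $L\ge2\|p_*\|_s$ and $0<\beta<1/2$.

Let $v_P(x)=\inf_{P'\in\mathcal P(P)}P'(H(x))$ be the robust probability function. By [10, 11] (see also [8, Proposition 5.6]),
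$$v_P(x)\ge1-b\iff P(H(x))\ge1-\rho(b),\tag{2.1}$$
where $\rho(b)\in(0,b]$ solves $b\log\frac b\rho+(1-b)\log\frac{1-b}{1-\rho}=d$. The function $\rho$ is continuously differentiable with $\rho'>0$. For $d>0$ this follows from the implicit function theorem, and for $d=0$ we have $\rho(b)=b$. Hence $c\le\rho'\le C$ on $[\beta/2,3\beta/2]$.

Let $\vartheta_P(b)$ be the optimal value of (1.1) at risk level $b$, with $\vartheta_P(b)=+\infty$ if that problem is infeasible. In the spirit of Luedtke and Ahmed [14], we measure the error of a decision in units of risk:
$$e(x,P):=\inf\{\epsilon\in[0,\beta/2]:\ v_P(x)\ge1-\beta-\epsilon,\ f(x)\le\vartheta_P(\beta-\epsilon)\}.\tag{2.2}$$
If no $\epsilon$ qualifies, we put $e(x,P)=\beta/2$. A small error means that $x$ is nearly feasible and is no worse than any decision that is feasible with a small margin. A *decision rule* is a measurable map from samples to $X$.

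**Proposition 2.1 (Error of the plug-in decision)** *Suppose that (1.1) is feasible, and let $\hat P$ be a probability measure. Let $\hat x$ solve (1.1) with $\hat P$ in place of $P$. If that problem is infeasible, let $\hat x$ maximize $\hat P(H(\cdot))$. Then $e(\hat x,P)\le C\mathscr D(\hat P,P)$.*

**Proof.** The point $\hat x$ exists because $\hat P(H(\cdot))$ is upper semicontinuous. Put $\Delta=\mathscr D(\hat P,P)$. In both cases $\hat P(H(\hat x))\ge1-\rho(\beta)-\Delta$, so $P(H(\hat x))\ge1-\rho(\beta)-2\Delta$. Any $x$ with $P(H(x))\ge1-\rho(\beta)+\Delta$ is feasible for the approximate problem, and so $f(\hat x)\le f(x)$. The claim follows from (2.1) and $\rho'\ge c$. ■

## 3 A lower bound for all decision rules

**Theorem 3.1 (Minimax lower bound)** *For every large $N$ there are a problem (1.1), in which $g$ has at most $N$ components and is affine in $(x,\xi)$, and a finite set $\mathcal S_N\subset\mathcal S$ with the following properties. The problem is feasible for every $P\in\mathcal S_N$. Every decision rule $\hat x$ and every estimator $\hat P$ satisfy*
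$$\max_{P\in\mathcal S_N}\mathbb E\,e(\hat x,P)\ge cN^{-\gamma},\qquad\max_{P\in\mathcal S_N}\mathbb E\,\mathscr D(\hat P,P)\ge cN^{-\gamma}.$$

The boundary of a ball can be moved by $\delta$, independently on patches of width $\sqrt\delta$, without losing convexity. This is Schmidt's observation [15]. On each patch we place a perturbation of the density with thickness $a$. The two terms of $\gamma$ come from the extreme choices $a=\delta$ and $a=\sqrt\delta$.

**Proof of Theorem 3.1.** Put $w=\sqrt\delta$, and choose either
$$a=\delta=N^{-2/(4s+k+1)}\qquad\text{or}\qquad a=w=N^{-1/(2s+k)}.$$
In both cases
$$\delta\le a\le w,\qquad Na^{2s+1}w^{k-1}=1.\tag{3.1}$$
We take the choice for which $\delta a^s=N^{-\gamma}$.

**Step 1. The distributions.** Fix $r\in(1/2,1)$ with $P_*(r\mathbf B)>1-\rho(\beta/2)$. Choose unit vectors $u_1,\dots,u_m$ with last coordinate at least $1/2$ and mutual distances at least $20w$, where $m\asymp w^{-(k-1)}$. By (3.1), $m=o(N)$.

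Let $\Theta\ge0$ be a nonzero smooth radial function supported in the unit ball of $\mathbb R^{k-1}$. Let $\chi\in C_c^\infty((-2,2))$ satisfy $\chi=1$ on $[-1,0]$ and $\int\chi=0$. With $\pi_i$ the orthogonal projection onto $u_i^\perp$, define
$$\psi_i(\xi)=\kappa a^s\,\Theta(\pi_i\xi/w)\,\chi\big((\langle u_i,\xi\rangle-r)/a\big).$$
Each $\psi_i$ has integral zero and is supported within $3w$ of $ru_i$. The supports are therefore disjoint. They lie in a fixed compact subset of $\operatorname{int}\Xi$, on which the last coordinate is positive.

Since $|\partial^\alpha\psi_i|\le C\kappa a^{s-|\alpha|}$ for $|\alpha|\le\ell+1$, we have $\|\sum_i\omega_i\psi_i\|_s\le C\kappa$ for every $\omega\in\{-1,1\}^m$. For a small constant $\kappa$, the functions $p_*+\sum_i\omega_i\psi_i$ are thus densities of distributions $P_\omega\in\mathcal S$. These form $\mathcal S_N$.

**Step 2. The problem.** For $(x,t)\in X:=[0,1]^m\times[-1,0]$, let
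$$H(x,t)=\{\xi\in\Xi:\ \langle u_i,\xi\rangle\le r-\delta x_i\ \ (i\le m),\ \ \xi^{(k)}\ge t\},\qquad f(x,t)=P_*(H(x,t)),$$
where $\xi^{(k)}$ is the last coordinate. The function $f$ is continuous.

We claim that only the $i$th constraint affects $\int_{H(x,t)}\psi_i$. Let $\xi\in\operatorname{supp}\psi_i$ satisfy $\langle u_i,\xi\rangle\le r$. Write $\xi=r'u_i+y$, with $y\perp u_i$, $|y|\le w$ and $1/4\le r'\le r$. For $j\ne i$ and $D=|u_i-u_j|\ge20w$,
$$\langle u_j,\xi\rangle=r'(1-D^2/2)+\langle u_j-u_i,y\rangle\le r-D^2/8+Dw\le r-\delta.$$
This proves the claim. Since $\chi=1$ on $[-1,0]$ and $\delta\le a$, it follows that
$$Z_\omega(x):=(P_\omega-P_*)(H(x,t))=\sum_i\omega_i(z-\tau x_i),\qquad\tau=\kappa a^s\delta w^{k-1}\!\int\Theta,$$
where $z$ does not depend on $i$, $x$ or $t$. The maximizer of $Z_\omega$ is $x^\omega$, with $x_i^\omega=(1-\omega_i)/2$, and
$$Z_\omega(x^\omega)-Z_\omega(x)=\tau\sum_i|x_i-x_i^\omega|.\tag{3.2}$$

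**Step 3. Testing the signs.** We use Assouad's argument [16]. Suppose that $\omega$ and $\omega'$ differ only in coordinate $i$. By (3.1),
$$\mathbb D_{KL}(P_\omega\|P_{\omega'})\le C\int\psi_i^2\le C\kappa^2/N.$$
For small $\kappa$, Pinsker's inequality shows that the two laws of the sample give each event probabilities differing by at most $1/2$. For any $[0,1]$-valued statistic $\hat x_i$, the average over $\omega$ of $\mathbb E_\omega|\hat x_i-x_i^\omega|$ is then at least $1/4$. By (3.2), every rule satisfies
$$\max_\omega\mathbb E_\omega[Z_\omega(x^\omega)-Z_\omega(\hat x)]\ge m\tau/4\ge c\delta a^s=cN^{-\gamma}.\tag{3.3}$$

**Step 4. Conclusion.** Uniformly in $\omega$ and $x$, for large $N$,
$$P_\omega(H(x,-1))>1-\rho(\beta/2),\qquad P_\omega(H(x,0))\le\tfrac12+o(1)<1-\rho(\beta).$$
For each $b\in[\beta/2,\beta]$, some $t$ therefore gives $P_\omega(H(x^\omega,t))=1-\rho(b)$. So the problem is feasible, and
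$$\vartheta_{P_\omega}(b)\le1-\rho(b)-Z_\omega(x^\omega).$$
If $\epsilon$ qualifies in (2.2) for a decision $(\hat x,\hat t)$, then
$$1-\rho(\beta+\epsilon)-Z_\omega(\hat x)\le f(\hat x,\hat t)\le1-\rho(\beta-\epsilon)-Z_\omega(x^\omega).$$
Hence $Z_\omega(x^\omega)-Z_\omega(\hat x)\le Ce((\hat x,\hat t),P_\omega)$. This also holds if no $\epsilon$ qualifies, because the left side is at most $2$. Together with (3.3), it proves the first bound.

Given $\hat P$, let $\hat x$ maximize $(\hat P-P_*)(H(x,0))$ over $x\in\{0,1\}^m$. Then $Z_\omega(x^\omega)-Z_\omega(\hat x)\le2\mathscr D(\hat P,P_\omega)$, and (3.3) proves the second bound. ■

**Remark 3.1** The theorem also limits every other data-driven ambiguity set $\mathcal P_N$. Let $v_N$ be its robust probability function. The proof of Proposition 2.1, with $v_N$ in place of $\hat P(H(\cdot))$, gives a decision whose error is at most $2\sup_x|v_N(x)-v_P(x)|$. Provided this decision is chosen measurably, the uniform convergence in [8, Theorem 4.2] cannot have a worst-case rate faster than $N^{-\gamma}$.

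## 4 Approximation of the probability function at the optimal rate

### 4.1 Smoothing the increments of a convex set

A *kernel of order $s$* is a bounded measurable function $\Phi$ supported in $\mathbf B$, with $\int\Phi=1$ and $\int z^\alpha\Phi(z)dz=0$ for $1\le|\alpha|\le\ell+1$. Such kernels exist for every $s$. For $s\le1$, any bounded symmetric density on $\mathbf B$ is one.

Fix such a kernel and put $\Phi_a=a^{-k}\Phi(\cdot/a)$. Let $P_a^N$ be the signed measure with density $N^{-1}\sum_i\Phi_a(\cdot-\xi_i)$, and let $P_0^N=P^N$. Write $P_a=\mathbb EP_a^N$ and $\nu_a=P_a^N-P_a$.

**Lemma 4.1 (Bias)** *If $P\in\mathcal S$ has density $p$, then $\|p*\Phi_a-p\|_\infty\le Ca^s$ and $\|P_a-P\|_{\mathcal K}\le Ca^{s+1}$.*

**Proof.** The first bound is Taylor's formula. For the second, we may assume by mollification that $p$ is smooth. Then $p*\Phi_a-p=\operatorname{div}E$, where
$$E(\xi)=-a\int_0^1\!\!\int z\,\Phi(z)\,p(\xi-taz)\,dz\,dt.$$
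Taylor's formula and the vanishing moments give $\|E\|_\infty\le Ca^{s+1}$. Apply the divergence theorem on $K$, whose surface area is at most that of $\mathbf B$. ■

Let $\delta_j=2^{-j}$ and $M_j=\delta_j^{-(k-1)/2}$. Fix $\delta_j$-nets as in Lemma 2.1(iii). For each $K\in\mathcal K_0$, choose an element $K_j$ of the $j$th net within $\delta_j$ of $K$. Put
$$D_0=\mathbb I_{K_0},\qquad D_j=\mathbb I_{K_j}-\mathbb I_{K_{j-1}},\qquad R_j=\mathbb I_K-\mathbb I_{K_j},$$
so that $\mathbb I_K=\sum_{j\le J}D_j+R_J$ for every $J$. By Lemma 2.1(i), both $D_j$ and $R_j$ vanish outside $S(K_j,3\delta_j)$.

**Lemma 4.2 (Random error of an increment)** *Let $P\in\mathcal S$ and $a\ge0$. Put $\theta=1\wedge(\delta_j/a)$, with $\theta=1$ if $a=0$, and*
$$\varepsilon(j,a)=\sqrt{\theta\delta_jM_j/N}+\theta M_j/N.$$
*Then $\mathbb E\sup_K|\nu_a(D_j)|\le C\varepsilon(j,a)$. If $a>0$, then also*
$$\mathbb E\sup_K|\nu_a(R_j)|\le C\varepsilon(j,a)+C\delta_j\big(1\wedge(Na^k)^{-1/2}\big).$$

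**Proof.** Let $S=S(K_j,3\delta_j)$. By Lemma 2.1(ii), the function $\xi\mapsto\int_S|\Phi_a(\eta-\xi)|d\eta$ is bounded by $C\theta$ and has expectation at most $C\delta_j$. Its second moment is therefore at most $C\theta\delta_j$. For $a=0$ the same bounds hold for $\mathbb I_S$.

There are at most $\exp(CM_j)$ functions $D_j$. Apply Lemma 2.2 to the scalar maps $Y(\xi)=\int D_j(\eta)\Phi_a(\eta-\xi)d\eta$, or to $Y=D_j$ if $a=0$. Since $\mathbb EW_Y\le C\sqrt{\theta\delta_j/N}$, the first bound follows.

For the second, apply Lemma 2.2 to the maps $Y(\xi)=\Phi_a(\cdot-\xi)|_S\in L^1(S)$, one for each possible $K_j$. We have $|\nu_a(R_j)|\le W_Y$. At each point, the density of $\nu_a$ has expected modulus at most $C(1\wedge(Na^k)^{-1/2})$. Integrating over $S$ bounds $\mathbb EW_Y$ as required. ■

### 4.2 A multiscale estimator

Let $\delta'=N^{-2/(4s+k+1)}$ and $\delta''=N^{-2/(2s+k)}$, so that $\delta''<\delta'$. Let $J$ be the largest index with $\delta_J\ge\delta''$. For $j\le J$ put
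$$a_j=\begin{cases}0,&\delta_j>\delta',\\(M_j/N)^{1/(2s+1)},&\delta_j\le\delta',\end{cases}$$
and define
$$T_N(K)=\sum_{j\le J}P^N_{a_j}(D_j)+P^N_{a_J}(R_J).\tag{4.1}$$
Finer increments are thus smoothed with *larger* bandwidths.

The set function $T_N$ need not be a measure. To obtain one, fix a sequence that is dense in $\mathcal S$ in total variation. Let $\hat P_N$ be its first member that minimizes $\sup_{K\in\mathcal K_0}|P'(K)-T_N(K)|$ over $P'\in\mathcal S$ to within $1/N$.

This last step is minimum distance estimation, as in Yatracos [18]. The idea of estimating each link of a chain separately appears in Bartl and Mendelson [1], where it is used to handle heavy tails.

**Theorem 4.1 (Optimal approximation)** *Let $r_N=N^{-\gamma}$ if $s(k-5)\ne2$, and $r_N=N^{-\gamma}\log N$ otherwise. Then*
$$\sup_{P\in\mathcal S}\mathbb E\|\hat P_N-P\|_{\mathcal K}\le Cr_N.$$
*Moreover, for every problem (1.1) and every $P\in\mathcal S$ for which it is feasible, the plug-in decision based on $\hat P_N$ satisfies $\mathbb E\,e(\hat x,P)\le Cr_N$. The constant does not depend on $X$, $f$ or $g$.*

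**Proof.** By the triangle inequality,
$$\|\hat P_N-P\|_{\mathcal K}\le2\sup_{K\in\mathcal K_0}|T_N(K)-P(K)|+1/N.$$
We bound the contribution of each term of (4.1).

*Levels with $\delta_j>\delta'$.* There is no bias. Also $M_j/N\le\delta_j^{2s+1}\le\delta_j$, so
$$\varepsilon(j,0)\le2N^{-1/2}\delta_j^{-(k-3)/4}.$$
Since $k\ge4$, these terms sum to at most $CN^{-1/2}(\delta')^{-(k-3)/4}=C(\delta')^{s+1}\le CN^{-\gamma}$.

*Levels with $\delta''\le\delta_j\le\delta'$.* The definitions give
$$\frac{a_j}{\delta_j}=\Big(\frac{\delta'}{\delta_j}\Big)^{\frac{4s+k+1}{4s+2}}\ge1,\qquad\frac{a_j^2}{\delta_j}=\Big(\frac{\delta''}{\delta_j}\Big)^{\frac{2s+k}{2s+1}}\le1.$$
Therefore $\varepsilon(j,a_j)=\delta_ja_j^s+\delta_ja_j^{2s}\le2\delta_ja_j^s$. By Lemmas 2.1(ii) and 4.1, the bias $|P_{a_j}(D_j)-P(D_j)|$ is also at most $C\delta_ja_j^s$.

*The remainder.* Its bias is bounded in the same way. Since $a_J^2\asymp\delta_J$, we have
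$$Na_J^k=(a_J^2/\delta_J)^{(k-1)/2}a_J^{-2s}\asymp a_J^{-2s}.$$
By Lemma 4.2, the remainder contributes at most $C\delta_Ja_J^s$.

It remains to sum
$$\delta_ja_j^s=N^{-s/(2s+1)}\,\delta_j^{(2-s(k-5))/(4s+2)}$$
over $\delta''\le\delta_j\le\delta'$. At $\delta'$ the right side equals $N^{-2(s+1)/(4s+k+1)}$, and at $\delta''$ it equals $N^{-(s+2)/(2s+k)}$. If $s(k-5)\ne2$, the sum is geometric and is at most $CN^{-\gamma}$. Otherwise it has $O(\log N)$ terms, each equal to $N^{-\gamma}$.

The last assertion follows from Proposition 2.1. The decision is measurable because $\hat P_N$ takes countably many values. ■

Theorems 3.1 and 4.1 determine the minimax rate up to constants when $s(k-5)\ne2$. On the curve $s(k-5)=2$ we leave a gap of a factor $\log N$.

## 5 Kernel and other linear estimators

An estimator is *linear* if it has the form
$$\hat P=\frac1N\sum_{i=1}^NQ(\xi_i,\cdot),$$
where $Q(\xi,\cdot)$ is a signed measure that depends measurably on $\xi$ and has total variation bounded in $\xi$. The map $Q$ may depend on $N$, $s$ and $L$, but not on the sample. We call the estimator *nonnegative* if every $Q(\xi,\cdot)$ is nonnegative. Examples of linear estimators are histograms, wavelet projections and KDEs with any integrable kernel and any deterministic bandwidth matrix.

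Write $Q\varphi(\xi)=\int\varphi(\eta)Q(\xi,d\eta)$, and put
$$\mathcal R=\sup_{P\in\mathcal S}\mathbb E\|\hat P-P\|_{\mathcal K},\qquad h_s=N^{-2/(4s+k+1+(k-5)_+(s\wedge1))}.$$
Then $h_s^{s+1}=N^{-\gamma_{\rm lin}(s)}$.

### 5.1 The exact exponent

**Theorem 5.1 (Linear estimators)**

*(i) Every linear estimator satisfies $\mathcal R\ge cN^{-\gamma_{\rm lin}(s)}$. Every nonnegative one satisfies $\mathcal R\ge cN^{-\gamma_{\rm lin}(s\wedge1)}$. The constant does not depend on $Q$.*

*(ii) The KDE with a kernel of order $s$ and bandwidth $h_s$ satisfies $\mathcal R\le CN^{-\gamma_{\rm lin}(s)}$, with an extra factor $\log N$ if $k=5$.*

The idea of part (i) is that a linear estimator with a small bias on boxes must reproduce every plane wave up to a certain frequency. It then also reproduces the sampling noise at that frequency. A convex set can exploit this noise on many caps at once.

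**Proof of Theorem 5.1.** Part (i). Put $s'=s$ for the first assertion and $s'=s\wedge1$ for the second. Fix a nonzero smooth radial function $\Psi$ with values in $[0,1]$ that is nonincreasing in $|\xi|$ and supported in $(2\sqrt k)^{-1}\mathbf B$. Put $c_0=\int\Psi^2$.

**Step 1. Plane waves.** Let $A(\psi,\varphi)=\int\psi\,(Q\varphi-\varphi)\,d\xi$. By Jensen's inequality, $|A(p,\mathbb I_K)|\le\mathcal R$ for $K\in\mathcal K$ and every density $p$ from $\mathcal S$. If $\psi\ne0$ is real and supported in $\frac12\mathbf B$, then $(1-t\int\psi)p_*+t\psi$ is such a density for $t=c/\|\psi\|_s$. Hence
$$|A(\psi,\mathbb I_K)|\le C\mathcal R\|\psi\|_s.$$
This extends to complex $\psi$ by linearity.

Let $e_\zeta(\xi)=e^{i\langle\zeta,\xi\rangle}$, and use orthonormal coordinates whose last axis is parallel to $\zeta$. The function $\varphi=\Psi e_\zeta$ is supported in a coordinate cube $\Gamma\subset\Xi$, and
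$$\varphi(\xi)=\int_\Gamma\partial_1\cdots\partial_k\varphi(\eta)\,\mathbb I_{\{\xi\in\Gamma:\,\xi\ge\eta\}}(\xi)\,d\eta.$$
Thus $\varphi$ is a mixture of indicators of boxes in $\mathcal K$, with total weight at most $C(1+|\zeta|)$. Also $\|\Psi e_{-\zeta}\|_s\le C(1+|\zeta|)^s$. The function
$$F(\zeta):=\int\Psi e_{-\zeta}\,Q(\Psi e_\zeta)\,d\xi=c_0+A(\Psi e_{-\zeta},\Psi e_\zeta)$$
therefore satisfies
$$|F(\zeta)-c_0|\le C\mathcal R(1+|\zeta|)^{s+1}.\tag{5.1}$$

If $Q$ is nonnegative, then $F$ is the Fourier transform of a nonnegative measure. We use the usual saturation argument for positive operators. For $\zeta\neq0$ and $q=\lceil|\zeta|\rceil$, the inequality $1-\cos q\theta\le q^2(1-\cos\theta)$ and (5.1) give
$$F(0)-\operatorname{Re}F(\zeta)\le q^2\big(F(0)-\operatorname{Re}F(\zeta/q)\big)\le C\mathcal Rq^2.$$
For both assertions we conclude that
$$\operatorname{Re}F(\zeta)\ge c_0-C\mathcal R(1+|\zeta|)^{s'+1}.\tag{5.2}$$

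**Step 2. Smoothed caps.** Let $h=h_{s'}$. Take $\delta=h$ if $k=4$, and $\delta=h^{1+(s'\wedge1)}$ if $k\ge5$. Put $w=\sqrt\delta$ and $M=w^{-(k-1)}$. Then $M/(Nh)$ equals $h^{2s'}$ if $k=4$, and $h^{2(s'-1)_+}$ if $k\ge5$. Consequently
$$\delta\le h\le w,\qquad M\le Nh,\qquad\delta\sqrt{M/(Nh)}=h^{s'+1}.\tag{5.3}$$

Choose $m\ge cM$ unit vectors $u_i$ with mutual distances at least $20w$. The caps $B_i=\{\xi\in\mathbf B:\langle u_i,\xi\rangle>1-\delta\}$ are disjoint. Removing any subfamily of them from $\mathbf B$ leaves a compact convex set.

Let $\mu$ be a finite signed measure. The sets $\{\Psi\ge t\}$, $t>0$, are convex, so $|\mu(\Psi\mathbb I_K)|\le\|\mu\|_{\mathcal K}$ for every compact convex $K\subset\mathbb R^k$. Treating the positive and negative terms separately, we obtain
$$\sum_i|\mu(\Psi\mathbb I_{B_i+y})|\le4\|\mu\|_{\mathcal K}\qquad(y\in\mathbb R^k).$$
Let $\phi$ be a smooth probability density supported in $\mathbf B$. Put $G_i=\mathbb I_{B_i}*h^{-k}\phi(\cdot/h)$ and $\varphi_{i,y}=\Psi\,G_i(\cdot-y)$. Averaging the last inequality over translations gives
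$$\sum_i|\mu(\varphi_{i,y})|\le4\|\mu\|_{\mathcal K}\qquad(y\in\mathbb R^k).\tag{5.4}$$

Each cap lies in a slab of thickness $\delta$ and has volume of order $\delta/M$. Hence
$$\|\partial^\alpha G_i\|_\infty\le C_\alpha h^{-|\alpha|}\delta/h,\qquad\|\partial^\alpha G_i\|_1\le C_\alpha h^{-|\alpha|}\delta/M.$$
The support of $G_i$ has volume at most $Ch/M$. With $V=\delta^2/(hM)$, it follows that
$$\|G_i\|_2^2\ge cV,\qquad\|\partial^\alpha G_i\|_2^2\le C_\alpha h^{-2|\alpha|}V.\tag{5.5}$$
The first of these is the Cauchy–Schwarz inequality applied to $\int G_i=\operatorname{vol}B_i$.

**Step 3. Two bounds on one integral.** Define
$$I_i=\iint\varphi_{i,y}(\xi)\,Q\varphi_{i,y}(\xi)\,d\xi\,dy.$$
Since $\int G_i(\xi-y)G_i(\eta-y)dy=(2\pi)^{-k}\int|\hat G_i(\zeta)|^2e^{i\langle\zeta,\eta-\xi\rangle}d\zeta$, we have
$$I_i=(2\pi)^{-k}\int|\hat G_i(\zeta)|^2\operatorname{Re}F(\zeta)\,d\zeta.$$
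By (5.5) and Plancherel's theorem, $\int|\hat G_i|^2(1+|\zeta|)^{s'+1}d\zeta\le Ch^{-s'-1}V$. Therefore (5.2) gives
$$I_i\ge V(c-C\mathcal Rh^{-s'-1}).\tag{5.6}$$

For an upper bound, draw the sample from $P_*$ and let $\mu=\hat P-P_*$. Fix $\varphi=\varphi_{i,y}$ and put $U=Q\varphi-P_*(\varphi)$, so that $P^N(U)=\mu(\varphi)$. We have $P_*(\varphi^2)\le CV$, and (5.3) gives $\|\varphi\|_\infty^2\le C\delta^2/h^2\le CNV$. The density $p_*$ is a positive constant on the support of $\varphi$. By Lemma 2.3,
$$\int\varphi\,Q\varphi\,d\xi=\int\varphi U\,d\xi+P_*(\varphi)\int\varphi\,d\xi\le C\sqrt{NV}\,\mathbb E|\mu(\varphi)|+C(\delta/M)^2.$$
Here $(\delta/M)^2=Vh/M$, and $\varphi_{i,y}=0$ for $|y|>3$. Summing over $i$, using (5.4) and integrating over $y$, we obtain
$$\sum_iI_i\le C\sqrt{NV}\,\mathcal R+CmVh/M.\tag{5.7}$$

Since $h/M\to0$, inequalities (5.6) and (5.7) leave two possibilities. Either $\mathcal R\ge ch^{s'+1}$, or
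$$\mathcal R\ge cm\sqrt{V/N}\ge c\delta\sqrt{M/(Nh)}=ch^{s'+1}.$$
This proves part (i).

Part (ii). Let $h=h_s$. By Lemma 4.1 the bias is at most $Ch^{s+1}$. Choose $J$ with $\delta_J\asymp h^{1+(s\wedge1)}$, and apply Lemma 4.2 with $a=h$ at every level. The definition of $h$ gives $Nh^{(k+1)/2}\ge1$ and $M_J\le CNh$.

For $\delta_j>h$ we have $M_j/N\le\delta_j$. These levels contribute at most
$$CN^{-1/2}h^{-(k-3)/4}\le Ch^{s+1}.$$
For $\delta_J\le\delta_j\le h$,
$$\varepsilon(j,h)\le C\delta_j\sqrt{M_j/(Nh)}=C(Nh)^{-1/2}\delta_j^{(5-k)/4}.$$
If $k=4$, the sum of these terms is dominated by the level $\delta_j\asymp h$. If $k\ge6$, it is dominated by the level $J$. In both cases it is at most $Ch^{s+1}$. If $k=5$, there are $O(\log N)$ terms, each at most $Ch^{s+1}$.

The remaining term in Lemma 4.2 is $C\delta_J(1\wedge(Nh^k)^{-1/2})$. If $s\le1$, then $\delta_J\asymp h^{s+1}$. If $s>1$, then $\delta_J\asymp h^2$ and $Nh^k\ge h^{2-2s}$. In both cases the term is at most $Ch^{s+1}$. ■

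### 5.2 Consequences for the density-based ambiguity set

**Corollary 5.1**

*(i) For $k=4,5$ we have $\gamma_{\rm lin}(s)=\gamma$. For $k\ge6$ and every $s>0$ we have $\gamma_{\rm lin}(s)<\gamma$, so every linear estimator loses a power of $N$.*

*(ii) For $k\ge5$ and every $s>0$, every nonnegative linear estimator satisfies $\mathcal R\ge cN^{-2/k}$.*

*(iii) Consider a KDE with a fixed integrable kernel of integral one and a deterministic bandwidth satisfying (1.2). Then $N^{(s+1)/k}\mathcal R\to\infty$. For $k\ge5$ and $s<1$, such a KDE therefore misses the exponent $\gamma_{\rm lin}(s)$.*

**Proof.** Part (i). The cases $k=4,5$ are immediate from (1.3). Let $k\ge6$. Clearly $\gamma_{\rm lin}(s)$ is smaller than the first term of $\gamma$. For $s\ge1$,
$$\gamma_{\rm lin}(s)=\frac{s+1}{2s+k-2}<\frac{s+2}{2s+k}.$$
For $s\le1$,
$$\gamma_{\rm lin}(s)=\frac{2(s+1)}{(k-1)s+k+1}\le\frac2k<\frac{s+2}{2s+k}.$$

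Part (ii). The last display is also valid for $k=5$. It gives $\gamma_{\rm lin}(s\wedge1)\le2/k$, and Theorem 5.1(i) applies.

Part (iii). For a KDE with kernel $\Phi$ and bandwidth $h$,
$$F(\zeta/h)=\int\Phi(z)e^{i\langle\zeta,z\rangle}\int\Psi(\xi)\Psi(\xi+hz)\,d\xi\,dz\ \longrightarrow\ c_0\int\Phi(z)e^{i\langle\zeta,z\rangle}dz\qquad(h\to0).$$
By the Riemann–Lebesgue lemma, we can fix $\zeta$ so that this limit has modulus less than $c_0/2$. Then (5.1) gives $\mathcal R\ge ch_N^{s+1}$ for large $N$. Condition (1.2) gives $N^{1/k}h_N\to\infty$, which proves the first claim. Finally, $(s+1)/k<\gamma_{\rm lin}(s)$ when $k\ge5$ and $s<1$. ■

**Remark 5.1** Condition (1.2) is the condition for consistency in total variation [4], and it can be harmful under the pseudo metric. For $k\ge5$ and $s<1$, the bandwidth of Theorem 5.1(ii) satisfies $Nh_s^k\to0$. The resulting KDE is supported on a set whose volume tends to zero, so it is inconsistent in total variation. It nevertheless attains the best linear exponent. For $s\le(k-1)/(k+1)$ we have $(s+1)/k\le2/(k+1)$. In that range, every KDE covered by Corollary 5.1(iii) has a worse worst-case rate than the unsmoothed empirical measure.
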